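# Provable Compressive Summarization at Any Compression Rate: Tight Logarithmic Guarantees for Sentences That Fit the Length Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summarization with a monotone submodular objective has a greedy guarantee that decays with the number of leaves in a dependency tree. We ask how its difficulty depends on the amount of compression instead. The benchmark is the best summary that retains at least a fraction $\rho$ of the words of the sentences it uses. Assuming that no sentence exceeds the length limit, we give a randomized $\Omega(1/(1+\ln(1/\rho)))$-approximation with a nearly linear number of function evaluations, whatever the trees look like. No algorithm with polynomially many evaluations improves this order. When sentences are short relative to the limit and have depth at most $h\le\log_2(1/\rho)$, we also determine the leading constant: the optimal ratio is $(2+o(1))/(h(1-\rho^{1/h}))$ as $h\to\infty$.

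## 1 Introduction

An extractive summary consists of whole sentences. A compressive summary may replace each sentence with a rooted subtree of its dependency tree. Sakaue et al. (2018) formulated the latter task as the *submodular tree knapsack problem* (STKP). For every monotone submodular objective, their greedy algorithm achieves $\frac12(1-e^{-1/\lambda})$-approximation, where $\lambda$ is the largest number of leaves in a sentence tree.

They also point out, following Morita et al. (2013), that heavily compressed sentences are hard to read, and they use a reward term to discourage them. So the summaries that we want keep a reasonable share of their source sentences. This suggests a question: **is compressive summarization hard only when the good summaries are over-compressed?**

Call the share of words kept the *retention rate*, $\rho$. At $\rho=1$ the task is extractive and has a constant-factor approximation. Against summaries with a smaller rate, extraction guarantees only order $\rho$, because it pays for all the deleted words. We show that the right order is $1/\log(1/\rho)$.

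### 1.1 Our Contribution

Let $L$ be the length limit, $V$ the set of textual units, and $N$ the number of sentences. Let $\mathrm{OPT}_\rho$ be the best value of a feasible summary with retention rate at least $\rho$. All our algorithms obey the length limit exactly, and their ratios hold in expectation.

1. **A fast method.** If every sentence has length at most $L$, we obtain $\frac{1-3\varepsilon}{6+4\ln(1/\rho)}\mathrm{OPT}_\rho$ with $O(\varepsilon^{-2}|V|\log 2N)$ function evaluations (Theorem 1). The ratio does not depend on the size, depth, or number of leaves of the trees.

2. **A method with a better constant.** Suppose that sentences have length at most $\delta L$ and depth at most $h$. Define
$$H(h,\rho):=h\,(1-\rho^{1/h})\le\min\{h,\ln(1/\rho)\}.$$
We obtain the ratio $(1-\delta)(2-o(1))/H$ in polynomial time, where $o(1)$ vanishes as $H\to\infty$ (Theorem 2).

3. **Matching hardness.** For $\rho\le2^{-h}$, beating $2/(2+H)$ by a constant requires superpolynomially many evaluations, even with short sentences (Theorem 3).

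For short sentences of unrestricted depth, these results place the optimal ratio between $(2-o(1))/\ln(1/\rho)$ and $(4\ln2+o(1))/\ln(1/\rho)$ as $\rho\to0$. We do not close this remaining factor of about 1.39.

### 1.2 Related Work

Morita et al. (2013) achieve $\frac12(1-e^{-1})$-approximation for objectives that let a dynamic program find the best compression of a sentence. General objectives lead to problems studied in network design.

On trees, Garg et al. (2000) lose a logarithmic factor for coverage by randomized rounding. Recursive greedy loses $O(\log^{1+\varepsilon}|V|)$ in polynomial time and extends to submodular functions (Chekuri et al., 2006; Calinescu and Zelikovsky, 2005). Ghuge and Nagarajan (2020) lose $O(\log k/\log\log k)$ in quasi-polynomial time, where $k$ is the size of an optimal tree. Cervenjak et al. (2026) give radius-sensitive guarantees for connected submodular maximization. For walks, recent preprints obtain in polynomial time a loss logarithmic in the number of vertices needed to collect the reward (arXiv:2612.31745; arXiv:2612.31515).

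These losses grow with the size or depth of the trees. Ours stays constant for arbitrarily large trees at a fixed rate.

The closest work in spirit is that of Filmus et al. (2024). For selecting a fraction $c$ of a ground set, they prove the ratio $1-(1-c)^{1/c}$ and show that it is tight when $1/c$ is an integer. Their problem has no dependency relations, and its ratio never falls below $1-e^{-1}$.

### 1.3 Overview of Our Approach

We first put a price on length and reduce STKP to compressing one sentence at that price. We then give two procedures for a single sentence.

The first is one depth-first traversal that discards each subtree at random. The probability of discarding depends on the length of the subtree's root divided by the value collected in the subtree.

The second samples from a branching process. Its analysis follows the process while the retention probabilities are thinned along a quadratic schedule, which produces the constant 2.

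## 2 Submodularity

We write $g(A\mid B):=g(A\cup B)-g(B)$. The objective $g:2^V\to\mathbb R$ satisfies $g(\emptyset)=0$. It is *monotone*, meaning that $g(A)\le g(B)$ for $A\subseteq B$. It is *submodular*, meaning that $g(\{v\}\mid A)\ge g(\{v\}\mid B)$ for $A\subseteq B$ and $v\notin B$. For any $S$, the function $g(\cdot\mid S)$ has the same three properties. Algorithms access $g$ only by evaluating it.

## 3 Problem Statements

Sentence $i\in[N]$ is a tree on $V_i$ with root $r_i$, and $V$ is the disjoint union of the $V_i$. The *depth* of a sentence is the largest number of edges on a path from its root. We write $T_v$ for the set consisting of $v$ and its descendants.

Each unit $v$ has a positive integer length $\ell_v$, and $\ell(A):=\sum_{v\in A}\ell_v$. A *compression* of sentence $i$ is either empty or a subtree rooted at $r_i$. A *summary* is a union of compressions, and it is *feasible* if its length is at most $L$. STKP asks for a feasible summary maximizing $g$.

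The retention rate of a nonempty summary $S$ and our benchmark are
$$\rho(S):=\frac{\ell(S)}{\sum_{i:\,r_i\in S}\ell(V_i)},\qquad 
\mathrm{OPT}_\rho:=\max\{g(S): \ell(S)\le L,\ \rho(S)\ge\rho\}.$$
Unused sentences do not count, so $\rho(S)$ can be large even when the document is huge.

We assume that $\ell(V_i)\le\delta L$ for all $i$, where $\delta\in(0,1]$. Section 5 shows that some assumption of this kind is necessary. Under it, every nonempty summary has rate at least $1/L$, so $\mathrm{OPT}_{1/L}$ is the optimum of STKP.

Let $M:=\max_i g(V_i)$, which we may assume to be positive. Then $M\le\mathrm{OPT}_\rho\le NM$.

## 4 Proposed Method

### 4.1 Problem Reformulation

A *$(q,\theta)$-compressor* receives a sentence $i$, a function $f=g(\cdot\mid S)$, a price $\mu>0$, and a tolerance $\xi>0$. It returns a random compression $Z$ such that, for every nonempty compression $O_i$ of that sentence,
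$$\mathbb E[f(Z)-\mu\ell(Z)]\ \ge\ q f(O_i)-\mu\bigl(\ell(O_i)+\theta\,\ell(V_i)\bigr)-\xi. \tag{1}$$
Thus the competitor pays for its own words and for a fraction $\theta$ of the sentence.

Fix $\varepsilon\in(0,1/3)$ and put $c:=1+\theta/\rho$. Let $L':=(1-\delta)L$ if $\delta\le1/2$, and $L':=L$ otherwise.

**Algorithm 1** Greedy($\mu$)

1. Set $S\gets\emptyset$ and $B\gets0$.
2. Make $\lceil1/\varepsilon\rceil$ passes over the sentences. At sentence $i$:
   - Obtain $Z$ from the compressor with $f=g(\cdot\mid S)$ and $\xi=\varepsilon\mu L/N$.
   - If $f(Z)\ge\mu\ell(Z)$, set $S\gets S\cup Z$ and $B\gets B+\ell(Z)$.
   - If $B\ge L'$, terminate.

We run Algorithm 1 with $\mu=q\Gamma/((c+q+2\varepsilon)L)$ for every $\Gamma=M(1+\varepsilon)^j\le NM$, $j\ge0$. We output the best feasible set among the whole sentences and all sets $S$ encountered.

**Lemma 1.** *The output has expected value at least*
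$$\max\{\tfrac12,1-\delta\}\,(1-3\varepsilon)\,\frac{q}{c+q}\,\mathrm{OPT}_\rho,$$
*and the compressor is called $O(\varepsilon^{-2}\log2N)$ times per sentence.*

*Proof.* See Appendix A. □

### 4.2 Fast Algorithm

The next procedure has a parameter $\tau>0$ and a working set $A$, initially empty. We call Visit($r_i$) and return the final $A$ as $Z$.

**Algorithm 2** Visit($v$)

1. Set $A_{\rm old}\gets A$ and $A\gets A\cup\{v\}$.
2. Call Visit($u$) for every child $u$ of $v$.
3. Set $F_v\gets f(A)-f(A_{\rm old})$ and $d_v\gets\tau\ell_v/F_v$, where $d_v=\infty$ if $F_v=0$.
4. With probability $1-e^{-d_v}$, *discard* $v$ by setting $A\gets A_{\rm old}$.

Only step 1 creates a set whose value is not already known. Hence one evaluation per unit suffices.

**Lemma 2.** *For every compression $O_i$ and every $t\ge0$,*
$$f(O_i)\le\mathbb E f(Z)+\tau\ell(O_i),\qquad 
\mathbb E\ell(Z)\le\frac t\tau\,\mathbb Ef(Z)+e^{-t}\ell(V_i).$$

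*Proof.* See Appendix B. □

**Theorem 1.** *Suppose that $\ell(V_i)\le L$ for all $i$. For any $\rho\in(0,1]$, we can find a feasible summary of expected value at least*
$$\frac{1-3\varepsilon}{6+4\ln(1/\rho)}\,\mathrm{OPT}_\rho$$
*with $O(\varepsilon^{-2}|V|\log2N)$ evaluations. If all lengths equal one, we can also make the output keep at least a fraction $\rho$ of every sentence it uses. The denominator then becomes $8+6\ln(1/\rho)$.*

*Proof.* See Appendix B. □

The rate of a good summary need not be known. Trying $\ln(1/\rho)=1,2,4,\dots$ until $\rho\le1/L$ gives expected value $\Omega(g(O)/(1+\ln(1/\rho(O))))$ for every nonempty feasible $O$ simultaneously.

For a numerical comparison, take $L=100$ and sentences of at most 100 words. With small $\varepsilon$, Theorem 1 guarantees 8.6% of $\mathrm{OPT}_{1/4}$ and 4% of the unrestricted optimum. The guarantee that Sakaue et al. (2018) report at this length limit is 2.2%.

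### 4.3 Improving the Leading Constant

Fix a sentence of depth at most $h$ and a number $\theta\in(0,1]$. Write $v^-$ for the parent of $v$, and let
$$\mathcal K:=\{x\in\mathbb R^{V_i}: x_{r_i}=1,\ \theta\le x_v\le x_{v^-}\text{ for }v\ne r_i\}.$$
For $x\in\mathcal K$, each $v\neq r_i$ independently *survives* with probability $p_v:=x_v/x_{v^-}$. Let $Z(x)$ be the largest rooted subtree whose nonroot vertices all survive. It contains $v$ with probability $x_v$.

**Lemma 3.** *Let $\eta\in(0,1)$ and $H'\ge H(h,\theta)$, and set*
$$b:=\frac{2(1-\eta)}{(1+2\eta)(H'+1/\eta)},\qquad q:=\frac b{1+b}.$$
*For every $x\in\mathcal K$ there is a vector $w(x)\ge0$ such that every nonempty compression $O_i$ satisfies*
$$\mathbb Ef(Z(x))\ge qf(O_i)+\langle w(x),x-\mathbf 1_{O_i}\rangle. \tag{2}$$
*An unbiased estimate of $w(x)$, with entries in $[0,f(V_i)]$, can be sampled with $O(|V_i|)$ evaluations.*

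*Proof.* See Appendix C. □

The last term of (2) is linear in $\mathbf 1_{O_i}$. Online gradient ascent therefore turns Lemma 3 into a compressor.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that every sentence has length at most $\delta L$ and depth at most $h$, and let $H\ge\max\{16,H(h,\rho)\}$. In time polynomial in the input size and $H$, we can find a feasible summary of expected value at least*
$$(1-\delta)\,\frac{2-C/\sqrt H}{H}\,\mathrm{OPT}_\rho .$$
*In particular, $H=\max\{16,\ln(1/\rho)\}$ is allowed at every depth.*

*Proof.* See Appendix C. □

### 4.4 Relation with Existing Work

Several ingredients are borrowed. Algorithm 1 is a threshold greedy method (Badanidiyuru and Vondrák, 2014). Charging discarded elements through their marginal values at insertion is familiar from streaming algorithms (Chakrabarti and Kale, 2015). The distribution $Z(x)$ is the rounding of Garg et al. (2000). Averaging derivatives along a path follows non-oblivious local search (Filmus and Ward, 2014).

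The hard instances below combine the nested structure of Halperin and Krauthgamer (2003) with a hidden subset and smoothing, as in Mirrokni et al. (2008) and Vondrák (2013). One level of them has the ratio of Filmus et al. (2024).

To our knowledge, the dependence on the retention rate, the pruning rule of Algorithm 2, and the quadratic thinning behind Lemma 3 are new.

## 5 Hardness of Approximation

**Theorem 3.** *Fix an integer $h\ge1$, a rate $\rho\in(0,2^{-h}]$, and $\delta,\varepsilon>0$. There is $a>0$ with the following property. For every randomized algorithm that outputs a feasible summary using at most $\exp(a|V|^{1/h})$ evaluations, there are arbitrarily large instances on which its expected value is at most*
$$\Bigl(\frac2{2+H(h,\rho)}+\varepsilon\Bigr)\mathrm{OPT}_\rho .$$
*The sentences have depth $h$ and length at most $\delta L$. The bound holds already against a summary that keeps at least a fraction $\rho$ of every sentence. If the depth restriction is dropped, all lengths can be one.*

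*Proof.* See Appendix D. □

For $\rho\le2^{-h}$ we have $H(h,\rho)\ge h/2$. Thus, as $\delta\to0$ and $h\to\infty$, Theorems 2 and 3 give the optimal ratio $(2+o(1))/H(h,\rho)$ throughout this range.

For unrestricted depth and $\rho\le1/2$, take $h=\lfloor\log_2(1/\rho)\rfloor$. Theorem 3 then bounds the ratio by
$$\frac4{4+\lfloor\log_2(1/\rho)\rfloor}.$$
Both parts of Theorem 1 therefore have the optimal order.

The assumption on sentence lengths cannot simply be removed. Take a hard instance for a tiny rate, and join its sentences under a new root of length $L_0$ that does not affect $g$. Raise the limit to $L+L_0$. The problem is unchanged, but the retention rate of every nonempty summary tends to one as $L_0$ grows. Without the assumption, no fixed $\rho<1$ admits a constant ratio with polynomially many evaluations.

## 6 Conclusion and Discussion

When sentences fit the length limit, the optimal approximation ratio against summaries of retention rate $\rho$ is $\Theta(1/(1+\ln(1/\rho)))$. A nearly linear number of evaluations attains this order. In the worst case, then, arbitrarily bad ratios are forced only by the heavily compressed summaries that we would reject as unreadable.

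The leading constant is open for $h>\log_2(1/\rho)$. It is also open whether the constant 2 can be reached with nearly linearly many evaluations. Our results are theoretical, and we have not tested the methods on a corpus.

## Appendix

### A Proof of Lemma 1

Let $O$ attain $\mathrm{OPT}_\rho$. Put $O_i=O\cap V_i$ and $I=\{i:O_i\neq\emptyset\}$. Since $\rho(O)\ge\rho$,
$$\sum_{i\in I}\bigl(\ell(O_i)+\theta\ell(V_i)\bigr)\le cL .$$
Consider the run with $\Gamma\le g(O)<(1+\varepsilon)\Gamma$, and let $K=\lceil1/\varepsilon\rceil$.

The *profit* of a call is $\max\{0,f(Z)-\mu\ell(Z)\}$. Let $P$ be the total profit. Let $\bar P$ be the sum, over executed calls, of the expected profit conditioned on the preceding history. That history determines whether a call is executed, so $\mathbb EP=\mathbb E\bar P$.

At termination, $W:=g(S)$ equals $\mu B+P$. Hence $Q:=\mu B+\bar P+KqW$ satisfies
$$\mathbb EQ=(1+Kq)\,\mathbb EW .$$
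We show that $Q\ge(1+Kq)\mu L'$ always holds.

If $B\ge L'$, this follows from $W\ge\mu B$ and $\bar P\ge0$.

Otherwise all $K$ passes were completed. For the final $S$, submodularity and monotonicity give $\sum_{i\in I}g(O_i\mid S)\ge g(O)-W$. Marginal values at earlier times were at least as large. Summing (1) over $i\in I$ and over the passes gives
$$\bar P\ge K\bigl[q(g(O)-W)-(c+\varepsilon)\mu L\bigr].$$
Since $qg(O)\ge q\Gamma=(c+q+2\varepsilon)\mu L$, we obtain
$$Q\ge K(q+\varepsilon)\mu L\ge(1+Kq)\mu L'.$$

Therefore $\mathbb EW\ge\mu L'$. Moreover, $c\ge1$ implies
$$\mu L\ge\frac{q\,g(O)}{(1+\varepsilon)(1+2\varepsilon)(c+q)}\ge(1-3\varepsilon)\frac q{c+q}\,g(O).$$

Before the last accepted compression, $\ell(S)\le B<L'$. If $\delta\le1/2$, the final $S$ is consequently feasible. Otherwise, the set before the last acceptance and the whole sentence last used are both feasible, and one of them has value at least $W/2$.

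Finally, there are $O(\varepsilon^{-1}\log2N)$ values of $\Gamma$ and $K$ passes for each. □

### B Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $m_u$ be the marginal value of $u$ when it is inserted into $A$. Let $A_v$ be the set $A\setminus A_{\rm old}$ in step 3 of Visit($v$). The working set behaves as a stack, so
$$F_v=\sum_{u\in A_v}m_u,\qquad f(Z)=\sum_{u\in Z}m_u .$$
A vertex belongs to $Z$ exactly when neither it nor any ancestor is discarded. Thus $Z$ is a compression. The set $Z$ and the sets $A_v$ for discarded $v$ partition $V_i$.

*First inequality.* Define
$$U:=Z\cup\bigcup\{A_v: v\in O_i\text{ is discarded}\}.$$
A vertex can be removed only at itself or at an ancestor, so $O_i\subseteq U$.

We claim that if $u\in U$, then every $u'$ present when $u$ was inserted also belongs to $U$. This is clear if $u'\in Z$. Otherwise $u'$ is removed when some $v'$ is discarded. The call Visit($v'$) was active when $u$ was inserted. Hence $u$ is removed too, at some $v\in T_{v'}$. Since $u\in U\setminus Z$, we have $v\in O_i$, and so $v'\in O_i$. It follows that $u'\in A_{v'}\subseteq U$.

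Now add the elements of $U$ in insertion order. By the claim and submodularity, each $u$ contributes at most $m_u$. Therefore
$$f(O_i)\le f(U)\le f(Z)+\sum_{v\in O_i}F_v\,\mathbf 1[v\text{ is discarded}].$$
Given the history before the coin at $v$, the summand for $v$ has expectation $F_v(1-e^{-d_v})\le\tau\ell_v$. This proves the first inequality.

*Second inequality.* Let $\Delta_v$ be the sum of $d_u$ over the path from $r_i$ to $v$, including both ends.

The coins on this path are tossed from $v$ upward, and each $d_u$ is determined before the coin at $u$. Assign to $u$ the factor $e^{d_u}$ if it is not discarded, and zero otherwise. Each factor has conditional expectation at most one. Their product equals $e^{\Delta_v}$ when $v\in Z$ and zero otherwise. Markov's inequality gives
$$\Pr[v\in Z,\ \Delta_v>t]\le e^{-t}.$$
Such vertices contribute at most $e^{-t}\ell(V_i)$ to the expected length.

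For $v\in Z$, we have $A_v=Z\cap T_v$ and $\tau\ell_v=d_vF_v$. Thus the remaining vertices satisfy
$$\tau\sum_{v\in Z:\,\Delta_v\le t}\ell_v
=\sum_{u\in Z}m_u\sum_{v:\ u\in T_v,\ \Delta_v\le t}d_v
\le t\,f(Z).$$
Adding the two contributions completes the proof. □

*Proof of Theorem 1.* Take $t=\ln(1/\rho)$, $q=1/(1+t)$, and $\tau=\mu/q$. Lemma 2 gives
$$\mathbb E[f(Z)-\mu\ell(Z)]\ge q\,\mathbb Ef(Z)-\mu\rho\ell(V_i)
\ge qf(O_i)-\mu\bigl(\ell(O_i)+\rho\ell(V_i)\bigr).$$
So Algorithm 2 is a $(q,\rho)$-compressor. Apply Lemma 1 with $c=2$, noting that $\frac12\cdot\frac q{2+q}=\frac1{6+4t}$.

For unit lengths, extend every nonempty $Z$ having fewer than $\lceil\rho|V_i|\rceil$ vertices to a compression of that size. This adds at most $\rho|V_i|$ vertices and does not decrease $f$. We obtain a $(q,2\rho)$-compressor, for which $c=3$. Every candidate output is a whole sentence or a union of extended compressions, so it has the required rate in each sentence it uses. □

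### C Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Sums over $v$ below exclude the root, and we set the root coordinate of $w$ to zero.

*Step 1: a bound for any branching process.* Consider arbitrary positive survival probabilities $p_v$, with resulting compression $Z$. Put
$$G:=\mathbb Ef(Z),\qquad D_v:=\mathbb E[f(Z)-f(Z\setminus T_v)\mid v\in Z]\ge0 .$$
Conditioning on $v\in Z$ simply forces the vertices on the path to $v$ to survive. The function $G$ is multilinear in the probabilities, and
$$\partial G/\partial p_v=\Pr[v^-\in Z]\,D_v. \tag{3}$$
We claim that
$$f(O_i)\le G+\sum_{v\in O_i}(1-p_v)D_v. \tag{4}$$

Force the vertices of $O_i$ to survive one at a time, with parents before children. At the end, the compression contains $O_i$.

Forcing $v$ changes the compression only if its own coin failed. This has probability $1-p_v$, independently of the other coins. In that case we add $v$ and the descendants connected to it through surviving vertices. None of those descendants has been forced yet.

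Outside $T_v$, the current compression contains the one obtained by forcing only the ancestors of $v$. By submodularity, the expected gain is at most $(1-p_v)D_v$. Summing proves (4).

*Step 2: quadratic thinning.* Now take $p_v=x_v/x_{v^-}$. Set $t_{r_i}=0$ and $t_v=t_{v^-}+1-p_v$.

The probabilities on the path to $v$ have product $x_v\ge\theta$. Pad them with ones to obtain $h$ numbers. The AM–GM inequality gives $t_v\le H(h,\theta)\le H'$.

Let $\sigma_1:=1/(H'+1/\eta)$. For $\sigma\in[0,\sigma_1]$, define
$$a_v:=1-\sigma t_v,\qquad s_v:=a_v/a_{v^-},\qquad p_v(\sigma):=p_vs_v^2 .$$
We have $a_v\ge1-\sigma_1H'=\sigma_1/\eta$. Since $s_v=1-\sigma(1-p_v)/a_{v^-}$, it follows that
$$1-\eta(1-p_v)\le s_v\le1 .$$
Consequently,
$$s_v\ge1-\eta,\qquad 1-p_v(\sigma)\le(1+2\eta)(1-p_v). \tag{5}$$

Let $G(\sigma)$ and $D_v(\sigma)$ refer to the process with probabilities $p_v(\sigma)$. This process contains $v$ with probability $x_va_v^2$, and $G(0)=\mathbb Ef(Z(x))$. Also,
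$$-\frac d{d\sigma}\ln p_v(\sigma)=2\Bigl(\frac{t_v}{a_v}-\frac{t_{v^-}}{a_{v^-}}\Bigr)=\frac{2(1-p_v)}{a_va_{v^-}} .$$
Write $\omega_v(\sigma):=(1-p_v(\sigma))D_v(\sigma)$. By (3) and (5),
$$-G'(\sigma)=\sum_v2x_v(1-p_v)s_vD_v(\sigma)\ \ge\ \frac{2(1-\eta)}{1+2\eta}\,\langle\omega(\sigma),x\rangle. \tag{6}$$

*Step 3: averaging.* Let $\bar\omega$ be the average of $\omega(\sigma)$ over $[0,\sigma_1]$. Integrating (6) and using $G(\sigma_1)\ge0$ gives
$$G(0)\ge b\langle\bar\omega,x\rangle .$$
Inequality (6) also shows that $G(\sigma)\le G(0)$. Averaging (4) therefore gives
$$\langle\bar\omega,\mathbf 1_{O_i}\rangle\ge f(O_i)-G(0).$$
Together these yield
$$(1+b)G(0)\ge bf(O_i)+b\langle\bar\omega,x-\mathbf 1_{O_i}\rangle,$$
which is (2) with $w(x)=q\bar\omega$.

To estimate coordinate $v$, draw $\sigma$ uniformly and sample $Z$ from that process conditioned on $v\in Z$. Return $q(1-p_v(\sigma))(f(Z)-f(Z\setminus T_v))$. □

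*Proof of Theorem 2.* We use the following regret bound for projected gradient ascent (Zinkevich, 2003). Suppose that a convex compact set has diameter at most $D$, and that the vectors $u^1,\dots,u^R$ have norm at most $J$. With step size $D/(J\sqrt R)$, the iterates satisfy
$$\sum_{j=1}^R\langle u^j,x^*-x^j\rangle\le DJ\sqrt R$$
for every point $x^*$ of the set.

Run this method on $\mathcal K$, with $u^j$ equal to a fresh estimate of $w(x^j)$ minus $\mu\ell$. Here $\ell$ denotes the vector of lengths. We may take $D=\sqrt{|V_i|}$ and $J=\sqrt{|V_i|}(M+\mu L)$. Each projection is a convex quadratic program. Return a sample $Z$ of $Z(x^j)$ for a uniformly random $j\in[R]$.

Given $O_i$, let $x^*:=\max\{\mathbf 1_{O_i},\theta\}$ coordinatewise. Then $x^*\in\mathcal K$, $x^*\ge\mathbf 1_{O_i}$, and $\langle\ell,x^*\rangle\le\ell(O_i)+\theta\ell(V_i)$. By (2) and $w\ge0$,
$$\begin{aligned}
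\mathbb E[f(Z)-\mu\ell(Z)]
&\ge qf(O_i)-\mu\langle\ell,x^*\rangle+\frac1R\sum_j\mathbb E\langle w(x^j)-\mu\ell,\,x^j-x^*\rangle\\
&\ge qf(O_i)-\mu\bigl(\ell(O_i)+\theta\ell(V_i)\bigr)-DJ/\sqrt R .
\end{aligned}$$
With $R=\lceil(DJ/\xi)^2\rceil$, this is a $(q,\theta)$-compressor.

Choose $\theta=\rho/H$ and $\eta=\varepsilon=H^{-1/2}$. Since
$$H(h,\theta)=H(h,\rho)+h\rho^{1/h}(1-H^{-1/h})\le H+\ln H,$$
we can take $H'=H+\ln H$. Then $q=(2-O(H^{-1/2}))/H$ and $c=1+1/H$, and Lemma 1 gives the stated ratio.

In Algorithm 1, $M\le\Gamma=O(\mu L/q)$ and $\xi=\varepsilon\mu L/N$. Hence $R$ is polynomial in $|V|$ and $H$. □

### D Proof of Theorem 3

Choose a rational $p\in[\rho^{1/h},1/2]$ as close to $\rho^{1/h}$ as needed. Let $k=1/p\ge2$, and fix a small $\zeta>0$.

*Step 1: one level.* For $(y,z)\in[0,1]^2$, put $\bar y=py+(1-p)z$ and define
$$\Phi(y,z):=\begin{cases}
1-(1-\bar y)^k,& y\le z+\zeta,\\[2pt]
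1-(1-z-p\zeta)^{k-1}\bigl(1-y+(1-p)\zeta\bigr),& y\ge z+\zeta.
\end{cases}$$
On the boundary $y=z+\zeta$, both bases in the second line equal $1-\bar y$. The two expressions agree there, and both have gradient $(1-\bar y)^{k-1}(1,k-1)$.

Because $k\ge2$, both partial derivatives are nonnegative and nonincreasing in each variable within each region. By continuity, the same holds on the whole square. Furthermore,
$$\Phi(0,0)=0,\qquad 0\le\Phi\le1,\qquad \Phi(y,z)\ge\Phi(y,0)\ge y-\zeta. \tag{7}$$

If $f_1$ and $f_0$ are monotone submodular functions with values in $[0,1]$, then so is $\Phi(f_1,f_0)$. Indeed, a marginal value is the integral of $\nabla\Phi$ along the increment of $(f_1,f_0)$. For a larger set, the increment is smaller and is integrated over coordinatewise larger points.

*Step 2: the objective.* Take $N=\lceil1/(\delta\rho)\rceil$ complete $m$-ary trees of depth $h$, where $m$ is large and $pm$ is an integer. Independently at each internal vertex, mark a uniformly random set of $pm$ children.

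For a leaf $v$, let $f_v(S)=\mathbf 1[v\in S]$. For an internal vertex $v$, let $f_v=\Phi(y,z)$, where $y$ and $z$ average the functions of its marked and unmarked children, respectively. Set $g=\sum_if_{r_i}$. By Step 1, this is a valid objective, and $g\le N$.

Let $O$ consist of the roots and all vertices reachable from them through marked vertices. By (7),
$$g(O)\ge(1-h\zeta)N .$$

Define $\bar f_v$ and $\bar g$ in the same way, but use $1-(1-\bar y)^k$ at every internal vertex, with $\bar y$ the average over all children. These functions do not depend on the marks.

*Step 3: the lengths.* The function $\psi(s):=1-\max\{0,1-ps\}^k$ is nondecreasing and concave on $[0,\infty)$. Put $q_0=c_0=1$ and
$$q_j:=\psi(q_{j-1}),\qquad c_j:=1-q_{j-1}\psi'(q_{j-1})/q_j\in(0,1).$$
The tangent at $q_{j-1}$ gives, for all $\beta\ge0$,
$$\psi(q_{j-1}\beta)\le q_j\bigl(c_j+(1-c_j)\beta\bigr). \tag{8}$$

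Let $\nu_h=1$ and $\nu_{j-1}=\nu_j(1-c_j)/(pm)$. Give each vertex of height $j$ the provisional length $c_j\nu_j$, where leaves have height zero. For a vertex $v\in O$ of height $j$, the set $O\cap T_v$ has length $\nu_j$.

We claim that every subtree $Z$ rooted at a vertex $v$ of height $j$ satisfies
$$\bar f_v(Z)\le q_j\,\ell(Z)/\nu_j .$$
The claim holds for leaves, and the same inequality holds for the empty set. For the induction step, write the length of $Z\setminus\{v\}$ as $\beta pm\nu_{j-1}$. The average of the children's values is at most $pq_{j-1}\beta$. Hence $\bar f_v(Z)\le\psi(q_{j-1}\beta)$, and (8) proves the claim.

Scale the lengths so that the smallest is $1/\zeta$, round them up to integers, and set $L=\ell(O)$. Rounding increases each length by a factor of at most $1+\zeta$. Thus every feasible summary satisfies
$$\bar g(S)\le(1+\zeta)q_hN. \tag{9}$$

Lengths depend only on height, and $O$ contains a fraction at least $p^h\ge\rho$ of every level of every sentence. So $O$ keeps at least a fraction $\rho$ of each sentence, and $\ell(V_i)\le L/(N\rho)\le\delta L$. The lengths and $L$ do not depend on the marks.

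*Step 4: bounding $q_h$.* For $u\in[0,1]$,
$$(1-u)^k\bigl(2+(k-1)u\bigr)-2+(k+1)u\ge0 .$$
To see this, note that the left side vanishes at zero and has derivative
$$(k+1)\bigl[1-(1-u)^{k-1}(1+(k-1)u)\bigr]\ge0 .$$
Substituting $u=ps$ gives $\psi(s)\le2s/(2+(1-p)s)$ for $s\in[0,1]$. Therefore $1/q_j\ge1/q_{j-1}+(1-p)/2$, and
$$q_h\le\frac2{2+h(1-p)}. \tag{10}$$

*Step 5: the marks stay hidden.* Fix any $S\subseteq V$. At an internal vertex, the values $\bar f_u(S)$ of its children are fixed numbers in $[0,1]$. Let $y$, $z$, and $\bar y$ be their marked, unmarked, and overall averages. Then $y-z=(y-\bar y)/(1-p)$.

Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\Pr[y-z>\zeta]\le\Pr[y-\bar y>\zeta/2]\le e^{-pm\zeta^2/2}.$$
If $y-z\le\zeta$ at every internal vertex, induction on height shows that $g(S)=\bar g(S)$. Hence
$$\Pr[g(S)\ne\bar g(S)]\le|V|e^{-pm\zeta^2/2}.$$

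Fix the random choices of the algorithm and run it on $\bar g$. Its queries and its output are then fixed sets. Since $|V|=O(m^h)$, we can choose $a>0$ so that a union bound over $\exp(a|V|^{1/h})+1$ sets has failure probability $o(1)$ as $m\to\infty$.

Outside this failure event, the algorithm behaves identically on $g$, and (9) bounds the value of its output. Averaging over the marks, some marking gives expected value at most $((1+\zeta)q_h+o(1))N$. For every marking, $\mathrm{OPT}_\rho\ge g(O)\ge(1-h\zeta)N$. By (10), the theorem follows when $\zeta$ and $p-\rho^{1/h}$ are small enough.

*Unit lengths.* Replace each vertex $v$ by a path of $\ell_v$ unit-length vertices, with $v$ at the bottom. Let $g$ ignore the added vertices. A feasible summary restricts to a feasible summary of the original instance with the same value, and $O$ extends without changing its length or rates. The new instance still has $O(m^h)$ vertices, so the same argument applies. □
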